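# Optimal Convergence in Probability for Distributed Learning with Stochastic Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Cevher proved that averaging local runs of a multi-pass, mini-batch stochastic gradient method (SGM) attains the minimax rate of kernel regression, in expectation and up to a logarithmic factor. They asked for a version in probability. We remove the logarithm, for constant step-sizes up to the stability threshold, and prove a high-probability bound that tolerates as many machines as our bound in expectation. Lower bounds then identify the worst-case quantiles of the error over a wide range of confidence levels, up to constants in all terms but one, where a logarithmic gap remains. The answer to their question changes at regularity $\zeta=1/4$. Below this value, some parameter choices that are optimal in expectation lose a power of the sample size $N$ at confidence $1-1/N$, even with bounded, noiseless outputs.

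## 1. Introduction

Kernel methods estimate a regression function from $N$ examples by searching a reproducing kernel Hilbert space (RKHS). Their standard implementations take at least quadratic time. A common remedy is to split the data among $m$ machines, train on each part, and average the results (Zhang et al., 2015; Guo et al., 2017).

Lin and Cevher (2020) used SGM as the local solver. Their main theorem bounds the expected error and yields the minimax rate times $\log N$. It leaves open how reliable a single run is. Even for full gradient methods (GM), the known guarantees in probability allow far fewer machines than those in expectation (Lin and Zhou, 2018; Meng et al., 2026).

We study the same algorithm, without clipping, projection or averaging over time. Our contributions are the following.

- We prove a bound in expectation with no logarithmic factor, under weaker conditions on the step-size and on $m$. For $\zeta\le1$ its order in all parameters of the algorithm is exact.
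- We prove a bound in probability, jointly over the data and the sampled indices. For $1/2<\zeta\le 1$ it allows the square of the number of machines previously allowed in probability for GM.
- We prove a lower bound with the same leading terms. One of them is polynomial in the failure probability, and for $\zeta<1/4$ it makes high confidence polynomially more expensive than optimality in expectation.

Section 2 gives the setting and Section 3 the results. Section 4 compares them with earlier work. Section 5 proves the upper bounds. The appendix proves the auxiliary lemmas and the lower bound.

## 2. Supervised Learning Problems

Let $X$ be a compact metric space and $\rho$ a probability measure on $X\times\mathbb R$, with marginal $\rho_X$ and regression function $f_\rho(x)=\mathbb E[y|x]$. We observe $N$ independent draws from $\rho$. The excess square risk of $f$ is $\|f-f_\rho\|_\rho^2$, where $\|\cdot\|_\rho$ is the norm of $L^2_{\rho_X}$.

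Let $K$ be a continuous kernel with RKHS $(H,\|\cdot\|)$, and put $K_x=K(x,\cdot)$. Let $S:H\to L^2_{\rho_X}$ be the inclusion, and set
$$T=S^*S,\qquad \mathcal L=SS^*,\qquad \mathcal N(\lambda)=\operatorname{tr}\big(T(T+\lambda)^{-1}\big).$$
The noise is $\varepsilon=y-f_\rho(x)$.

## 3. Distributed Learning with Stochastic Gradient Methods

### 3.1 Distributed SGM

**Algorithm 1** (Lin and Cevher, 2020). Split the data into $m$ parts $\{(x_{s,i},y_{s,i})\}_{i=1}^n$, where $N=mn$. On machine $s$, start from $f_{s,0}=0$ and iterate
$$f_{s,k+1}=f_{s,k}+\frac\eta b\sum_{j\in J_{s,k}}\big(y_{s,j}-f_{s,k}(x_{s,j})\big)K_{x_{s,j}}.$$
Each $J_{s,k}$ is a fresh list of $b$ independent uniform indices from $\{1,\dots,n\}$. After $t$ steps, return $\bar f_t=\frac1m\sum_s f_{s,t}$.

Two combinations of the parameters govern the error:
$$\tau=\eta t,\qquad \nu=\frac{\eta}{mb}.$$
The number of passes is $bt/n=\tau/(\nu N)$. We fix $\bar\eta\in[1,2)$ and assume throughout that
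$$0<\eta\le\bar\eta,\qquad 1\le\tau\le n.\tag{1}$$

### 3.2 Generalization Properties for Distributed Stochastic Gradient Methods

**Assumption 1.** $K(x,x)\le1$ and $\mathbb E[\varepsilon^2|x]\le\sigma^2$.

This assumption is always in force. A bound $K(x,x)\le\kappa^2$ reduces to it on replacing $(K,\eta)$ by $(K/\kappa^2,\eta\kappa^2)$. The next assumption is needed only for bounds in probability.

**Assumption 2.** $|f_\rho|\le M$, and $\mathbb E[\mathrm e^{\theta\varepsilon}|x]\le \mathrm e^{\theta^2\sigma^2/2}$ for all real $\theta$.

For $\delta\in(0,1)$ we write
$$u=\log(8/\delta),\qquad \ell=u+\log N.$$
Constants in $\lesssim$ and $\simeq$ depend only on $\bar\eta$ and the exponent $\zeta$ below. In the corollaries they may also depend on the constants in the hypotheses. We begin with the simplest case.

**Corollary 1.** Let $f_\rho\in H$, $m\le\sqrt N$, $b=1$, $\eta=m/\sqrt N$ and $t=n$. Then $\mathbb E\|\bar f_t-f_\rho\|_\rho^2\lesssim N^{-1/2}$. Under Assumption 2, if $\ell^8\le\sqrt N$, then $\|\bar f_t-f_\rho\|_\rho^2\lesssim uN^{-1/2}$ with probability at least $1-\delta$.

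The general results use the usual regularity and capacity conditions.

**Assumption 3.** $f_\rho=\mathcal L^\zeta g$ with $\zeta>0$ and $\|g\|_\rho\le R$.

**Assumption 4.** $\mathcal N(\lambda)\le c_\gamma\lambda^{-\gamma}$ for all $\lambda>0$, where $\gamma\in[0,1]$.

Put $\zeta_0=\zeta\wedge\frac12$, $\zeta_1=\zeta\wedge1$, $\vartheta=(2\zeta-2)_+\wedge1$, $\mathcal N_\tau=\mathcal N(1/\tau)$, $\tilde R=R+M$, and
$$\mathsf B=\frac1{\tau^{2\zeta}}+\frac1{n^2}\Big(\frac{\mathcal N_\tau}\tau\Big)^{\vartheta},\qquad \Gamma=\frac{\tau^{1-2\zeta_1}}N+\frac\nu{\tau^{2\zeta_0}}.$$

**Theorem 1.** Under Assumption 3 the following hold.

1) In expectation,
$$\mathbb E\|\bar f_t-f_\rho\|_\rho^2\lesssim R^2(\mathsf B+\Gamma)+\sigma^2\Big(\frac{\mathcal N_\tau}N+\nu\Big).$$

2) Under Assumption 2, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\begin{aligned}\|\bar f_t-f_\rho\|_\rho^2\lesssim{}& R^2\mathsf B+\sigma^2\Big(1+\frac{u\tau}N+u^2\nu\Big)\Big(\frac{\mathcal N_\tau+u}N+\nu u\Big)\\&+\tilde R^2\Big(\ell^8\Gamma+\tau^{-2\zeta_0}\min\Big\{\frac\nu\delta,\ \ell^8\nu^2\tau\Big\}\Big).\end{aligned}$$

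For $\zeta\le1$, under Assumption 4, part 1) has order $\tau^{-2\zeta}+\tau^\gamma/N+\nu$. Theorem 1 of Lin and Cevher multiplies this by at least $\log t$, and it requires $\eta\le1/(4\log t)$ and a bounded $f_\rho$. Our threshold $2$ for the step-size cannot be raised, as the example $K\equiv1$ shows.

To obtain rates, let
$$\tau_*=N^{1/((2\zeta+\gamma)\vee1)},\qquad \chi=\begin{cases}1,&\zeta\le1,\\ 1+\gamma(\zeta-1),&1<\zeta\le3/2,\\ \zeta-(1-\gamma)/2,&\zeta>3/2.\end{cases}$$

**Corollary 2.** Under Assumptions 3 and 4, let $\tau_*/2\le\tau\le\tau_*$ and $m\le N\tau_*^{-\chi}$.

1) If $\nu\lesssim\tau_*^{-2\zeta}$, then $\mathbb E\|\bar f_t-f_\rho\|_\rho^2\lesssim\tau_*^{-2\zeta}$.

2) Suppose also that Assumption 2 holds, $2\zeta+\gamma>1$, $\gamma>0$, and
$$\nu\lesssim\min\big\{\tau_*^{-2\zeta}/\log N,\ \ \tau_*^{-1/2}/\log^4N\big\}.\tag{2}$$
Then, for each fixed $A>0$, with probability at least $1-N^{-A}$,
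$$\|\bar f_t-f_\rho\|_\rho^2\lesssim N^{-2\zeta/(2\zeta+\gamma)}.$$

The last rate is the minimax benchmark of Caponnetto and De Vito (2007). For $\zeta\le1$ the corollary includes the endpoint $m=N^{(2\zeta+\gamma-1)/(2\zeta+\gamma)}$. For every $\zeta>1$ it allows at least $\sqrt N$ machines.

### 3.3 Lower Bounds for Distributed SGM

Let $\mathcal P$ be the class of triples $(X,K,\rho)$ satisfying Assumptions 1–4 with $R=M=\sigma=1$ and $c_\gamma=3$. For given parameters of Algorithm 1, define the worst-case quantile
$$Q(\delta)=\inf\Big\{q:\ \sup_{\mathcal P}\Pr\big(\|\bar f_t-f_\rho\|_\rho^2>q\big)\le\delta\Big\}.$$

**Theorem 2.** There is an absolute constant $\delta_0>0$ such that, for all $\delta\le\delta_0$,
$$Q(\delta)\gtrsim\frac1{\tau^{2\zeta}}+\frac{\tau^\gamma+u}N+\nu u+\frac1{\tau^{2\zeta}}\min\Big\{\frac\nu\delta,\ \nu^2\tau\Big\}.\tag{3}$$
If $n\ge\tau^\chi$ and $\ell^8\le\min\{\tau,N/\tau,1/\nu\}$, the reverse inequality holds with $\nu^2\tau$ replaced by $\ell^8\nu^2\tau$.

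Taking $\delta=\delta_0$ and using Theorem 1, the worst-case expected error is $\simeq\tau^{-2\zeta}+\tau^\gamma/N+\nu$ whenever $n\ge\tau^\chi$. This condition is automatic for $\zeta\le1$.

**Corollary 3.** Let $2\zeta+\gamma>1$. If $Q(1/N)\lesssim N^{-2\zeta/(2\zeta+\gamma)}$ as $N\to\infty$, then $\tau\simeq\tau_*$ and
$$\nu\lesssim\min\big\{\tau_*^{-2\zeta}/\log N,\ \ \tau_*^{-1/2}\big\}.$$

Thus (2) is necessary for $\zeta>1/4$, and necessary up to logarithms otherwise.

Lin and Cevher list four parameter choices that share one guarantee in expectation. The first two have $\nu\simeq1/N$ and satisfy (2) when $\gamma>0$. The last two have $\nu\simeq\tau_*^{-2\zeta}$, up to a logarithm. For $\zeta<1/4$, (3) shows that these two lose a factor $\tau_*^{1-4\zeta}$ at confidence $1-1/N$, up to logarithms. For $\zeta<1/6$ their quantile even tends to infinity.

In terms of cost, take $\gamma=1$ and $\zeta<1/4$. One pass gives the optimal rate in expectation. Under (1), the same rate at confidence $1-1/N$ needs at least of order $N^{(1-4\zeta)/(4\zeta+2)}$ passes.

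### 3.4 Optimal Rate for Multi-pass SGM on a Single Dataset

Since $\chi\le(2\zeta+\gamma)\vee1$, Corollary 2 always permits $m=1$.

**Corollary 4.** Under Assumptions 3 and 4, let $m=1$, $\tau_*/2\le\eta t\le\tau_*$ and $\eta/b\lesssim\tau_*^{-2\zeta}$. Then
$$\mathbb E\|\bar f_t-f_\rho\|_\rho^2\lesssim N^{-2\zeta/((2\zeta+\gamma)\vee1)}.$$

For $2\zeta+\gamma\le1$ this is the rate $N^{-2\zeta}$ of averaged one-pass SGM (Dieuleveut and Bach, 2016). Lin and Cevher had asked whether their rate in this regime could be improved.

## 4. Discussion

The table lists conditions for the rate $N^{-2\zeta/(2\zeta+\gamma)}$ when $2\zeta+\gamma>1$. A smaller local sample size means more machines.

| Result | Mode | Regularity | Local sample size $n$ | Extra factor |
|---|---|---|---|---|
| SGM (Lin and Cevher, 2020) | expectation | $\zeta\le1$ | $\tau_*^{1+\epsilon}$ | $\log N$ |
| SGM (Lin and Cevher, 2020) | expectation | $\zeta>1$ | $\tau_*^{2\vee(2\zeta-1)}$ | $\log N$ |
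| Spectral algorithms (Guo et al., 2017) | expectation | $\zeta\ge1/2$ | $\tau_*^{\gamma+(1\vee(2\zeta-2))}$ | none |
| GM (Meng et al., 2026) | probability | $\zeta>1/2$ | $\tau_*^{\zeta+(1+\gamma)/2}\log^{10}N$ | $\log^{12}(48/\delta)$ |
| SGM, Corollary 2 | both | $\zeta>0$ | $\tau_*^\chi$ | none at $\delta=N^{-A}$ |

For multi-pass SGM on one machine, the bounds of Lin and Rosasco (2017), Pillaud-Vivien et al. (2018) and Mücke et al. (2019) take an expectation over the indices. They therefore do not detect the last term of (3).

Several of our tools come from earlier work.

- Lemma 3 extends to higher moments an exchangeability argument used for ridge regression by Mourtada and Rosasco (2022).
- Contour integrals were applied to spectral algorithms by Li et al. (2024).
- Separating the mean of a local estimator from its fluctuation is standard in distributed learning (Zhang et al., 2015).
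- The deletion step in Proposition 3 is a form of on-average stability (Lei and Ying, 2020).
- Proposition 2 is a multi-pass analogue of the covariance bound for one-pass SGM in Jain et al. (2018).
- Lemma 6 is the $O(1/t)$ last-iterate rate for noiseless least squares, established in Dereziński and Dong (2026). We claim no novelty for it and prove the version we need for completeness.

Some questions remain. We do not treat $\tau>n$ or varying step-sizes. We prove no lower bound for the second term of $\mathsf B$, and we do not claim that $N^{-2\zeta}$ is minimax when $2\zeta+\gamma<1$. The power of $\ell$ has not been optimized. Finally, (3) is a worst-case statement, and its examples depend on the parameters of the algorithm.

## 5. Proofs for Distributed SGM

### 5.1 Notations

We drop the index $s$ when working on one machine. A bar denotes an average over machines. Write $K_i=K_{x_i}$ and
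$$T_{\mathbf x}=\frac1n\sum_iK_i\otimes K_i,\qquad \hat T_k=\frac1b\sum_{j\in J_k}K_j\otimes K_j,\qquad L_{\mathbf x}f=\frac1n\sum_if(x_i)K_i,$$
$$\|f\|_{\mathbf x}^2=\frac1n\sum_i|f(x_i)|^2,\qquad \|f\|_{\mathbf x,\tau}^2=\|f\|_{\mathbf x}^2+\|f\|^2/\tau.$$
Let $\mathbf K=(K(x_i,x_j)/n)_{i,j}$ and $G(a)=\eta\sum_{k<t}(1-\eta a)^k$.

The Euclidean norm is $|\cdot|$, and $[Z]_p=(\mathbb E|Z|^p)^{1/p}$. The expectation $\mathbb E_J$ is over the indices given the data, and $\mathbb E_k$ conditions also on $J_0,\dots,J_{k-1}$. A superscript $i$ marks an object recomputed with $K_i$ replaced by $0$ and the same indices. Such an object is independent of $x_i$.

Put $c_0=2-\bar\eta$. For an operator $0\preceq A\preceq I$,
$$\|(I-\eta A)v\|^2\le\|v\|^2-c_0\eta\langle v,Av\rangle.\tag{4}$$
Hence, for $a\in[0,1]$ and $k\le t$,
$$(1-\eta a)^{2k}\le \mathrm e^{-c_0\eta ka},\qquad \Big(a+\frac1\tau\Big)(1-\eta a)^{2k}\lesssim\frac1{1+\eta k},\qquad |G(a)|\lesssim\frac1{a+1/\tau}.\tag{5}$$

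**Lemma 1** (Pinelis, 1994, Theorem 4.1). For martingale differences $Z_l$ in a Hilbert space and $p\ge2$,
$$\Big[\max_k\Big\|\sum_{l\le k}Z_l\Big\|\Big]_p\lesssim\sqrt p\,\Big[\sum_l\mathbb E\big(\|Z_l\|^2\,\big|\,\mathcal F_{l-1}\big)\Big]_{p/2}^{1/2}+p\Big[\max_l\|Z_l\|\Big]_p.$$

In particular, for independent variables $0\le Z_l\le B$,
$$\Big[\sum Z_l\Big]_p\lesssim\mathbb E\sum Z_l+pB.\tag{6}$$
Lemmas 2–6 are proved in Appendix A.

**Lemma 2.** Let $\Delta$ be the least number with $\|f\|_\rho^2\le\Delta\|f\|_{\mathbf x,\tau}^2$ on $H$. Then $[\Delta]_p\lesssim p$ for $p\ge2\vee\log N$.

The next two lemmas compare empirical and population quantities without a logarithm.

**Lemma 3.** For fixed $v\in H$, $\lambda>0$ and $p\ge2$,
$$[\langle v,(T_{\mathbf x}+\lambda)^{-1}v\rangle]_p\le4\Big(1\vee\frac p{n\lambda}\Big)\langle v,(T+\lambda)^{-1}v\rangle.$$
For $\lambda=1/\tau$, moreover,
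$$\Big[\frac1m\sum_s\langle v,(T_{\mathbf x_s}+\lambda)^{-1}v\rangle\Big]_p\lesssim\Big(1+\frac{p\tau}N\Big)\langle v,(T+\lambda)^{-1}v\rangle.$$

**Lemma 4.** Let $F,F^1,\dots,F^n$ be random elements of $H$, with $F^i$ independent of $x_i$. Then
$$\mathbb E\|F\|_\rho^2\le2\,\mathbb E\|F\|_{\mathbf x}^2+\frac8n\sum_i\mathbb E\|F-F^i\|^2.$$

### 5.2 Error Decomposition

The algorithm is linear in the outputs. So $f_k=h_k+\xi_k$, where $h_k$ is run on the outputs $f_\rho(x_i)$ and $\xi_k$ on the outputs $\varepsilon_i$, with the same indices. Let $g_k=\mathbb E_Jh_k$, which is GM on the noiseless outputs, and let $d_k=h_k-g_k$. Then $g_t=G(T_{\mathbf x})L_{\mathbf x}f_\rho$ and
$$\bar f_t-f_\rho=(\bar g_t-f_\rho)+\bar\xi_t+\bar d_t.\tag{7}$$
We call the three terms bias, sample variance and computational variance. Unlike in the decomposition of Lin and Cevher, all dependence on the noise lies in the second term.

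### 5.3 Estimating Bias

We first write GM as a mixture of ridge estimators with complex parameters.

**Lemma 5.** There is a complex measure $\mu$ on $\mathbb C$ with $G(a)=\int(a+z)^{-1}d\mu(z)$ for $a\in[0,1]$. On its support, $|a+z|\gtrsim a+|z|$ for these $a$, and $|z|\gtrsim1/\tau$. Moreover, $\int|z|^\theta d|\mu|\lesssim\tau^{-\theta}$ for $\theta\in[-1,1]$.

**Proposition 1.** Let $r=G(T)S^*f_\rho$. Under Assumption 3,
$$\|\mathbb Eg_t-f_\rho\|_\rho^2\lesssim R^2\mathsf B,\qquad \mathbb E\|g_t-r\|_\rho^2\lesssim R^2\tau^{1-2\zeta_1}/n.$$
If also $|f_\rho|\le M$ and $p\ge2\vee\log N$, then $[\|g_t-r\|_\rho]_p^2\lesssim p^3\tilde R^2\tau^{1-2\zeta_1}/n$.

*Proof.* Complexify $H$. Fix $z$ in the support of $\mu$ and let $\lambda=|z|$, so that $n\lambda\gtrsim1$. Put
$$f_z=(T+z)^{-1}S^*f_\rho,\qquad F=(T_{\mathbf x}+z)^{-1}L_{\mathbf x}f_\rho-f_z,\qquad q=f_\rho-f_z=z(\mathcal L+z)^{-1}f_\rho.$$
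Then $g_t-r=\int F\,d\mu$ and $\|q\|_\rho\lesssim R\lambda^{\zeta_1}$. Since $zf_z=S^*q$,
$$(T_{\mathbf x}+z)F=\Xi:=\frac1n\sum_i\Xi_i,\qquad \Xi_i=q(x_i)K_i-S^*q,\tag{8}$$
and the $\Xi_i$ are independent and centered.

*Second moment.* Subtracting the two normal equations gives
$$w:=F-F^1=\tfrac1n\,(q-F)(x_1)\,(T_{\mathbf x}^1+z)^{-1}K_1.$$
Define
$$A=T^1_{\mathbf x}+\lambda,\quad \hat k=\lambda\langle K_1,A^{-1}K_1\rangle\in[0,1],\quad \mathcal I=\mathbb E[\hat k\,|q(x_1)|^2],\quad \mathcal V=\mathbb E\|F\|_{\mathbf x}^2.$$
By symmetry, and by the independence of $A$ and $x_1$,
$$\lambda\,\mathbb E\|w\|^2\le\mathbb E\|A^{1/2}w\|^2\lesssim\frac{\mathcal I+\mathcal V}{n^2\lambda},\qquad \mathbb E\|A^{-1/2}\Xi_1\|^2\le\frac{\mathcal I}\lambda.$$
As $\mathcal V\le\mathbb E\|F\|^2$, Lemma 5 and (8) give
$$\mathcal V\lesssim\big|\mathcal V+z\,\mathbb E\|F\|^2\big|=|\mathbb E\langle\Xi,F\rangle|=|\mathbb E\langle\Xi_1,w\rangle|\lesssim\frac{\sqrt{\mathcal I(\mathcal I+\mathcal V)}}{n\lambda}.$$
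Hence $\mathcal V\lesssim\mathcal I/(n\lambda)$ and $\mathbb E\|w\|^2\lesssim\mathcal I/(n\lambda)^2$. Since $\mathcal I\le\|q\|_\rho^2$, Lemma 4 yields $\mathbb E\|F\|_\rho^2\lesssim R^2\lambda^{2\zeta_1-1}/n$. Minkowski's inequality and Lemma 5 give the second claim.

*Mean.* Let $\varphi(x)=\mathbb E[w(x_1)|x_1=x]$. Then
$$\mathbb E[T_{\mathbf x}F]=\mathbb E[F(x_1)K_1]=T\,\mathbb EF^1+S^*\varphi.$$
Taking expectations in (8) therefore gives $(T+z)\mathbb EF=S^*(S\mathbb Ew-\varphi)$. As $\|S(T+z)^{-1}S^*\|\lesssim1$,
$$\|\mathbb EF\|_\rho\lesssim(\mathbb E\|w\|^2)^{1/2}\lesssim\sqrt{\mathcal I}/(n\lambda).$$
For $\zeta\le1$ this is $\lesssim R\lambda^\zeta$.

Let $\zeta>1$. We have $A^{-1}\preceq(1+\frac1{n\lambda})(T_{\mathbf x}+\lambda)^{-1}$, so Lemma 3 gives
$$\mathbb E\hat k=\lambda\,\mathbb E\operatorname{tr}(TA^{-1})\lesssim a_0:=\lambda\mathcal N_\tau.$$
Split $q=q'+q''$ into its components on the eigenvalues of $\mathcal L$ at most $a_0$ and above $a_0$. Since $a^{2\zeta-2}\le a^\vartheta$ on $[0,1]$,
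$$\|q'\|_\rho^2\lesssim R^2\lambda^2a_0^{\vartheta},\qquad \|q''\|_\infty^2\le\|\mathcal L^{-1/2}q''\|_\rho^2\lesssim R^2\lambda^2a_0^{\vartheta-1}.$$
Thus $\mathcal I\lesssim R^2\lambda^2a_0^\vartheta$, and $\|\mathbb EF\|_\rho\lesssim R(\lambda\mathcal N_\tau)^{\vartheta/2}/n$.

In both cases, integrate over $|\mu|$ and add $\|r-f_\rho\|_\rho=\|(I-\eta\mathcal L)^tf_\rho\|_\rho\lesssim R\tau^{-\zeta}$. This proves the first claim.

*Higher moments.* By (8), $\|F\|_\rho^2\lesssim\Delta\|\Xi\|^2/\lambda$. We bound $\|q\|_\infty$ by $\|\mathcal L^{-1/2}q\|_\rho$ if $\zeta\ge\frac12$, and by $M+\|f_z\|$ otherwise. This gives $\|q\|_\infty\lesssim R\lambda^{\zeta_1-1/2}+M\mathbf 1_{\{\zeta<1/2\}}$. By Lemmas 1 and 2,
$$[\|F\|_\rho]_p\lesssim\sqrt{\frac p\lambda}\Big(\sqrt{\frac pn}\|q\|_\rho+\frac pn\|q\|_\infty\Big)\lesssim\frac{p^{3/2}}{\sqrt n}\big(R\lambda^{\zeta_1-1/2}+M\mathbf 1_{\{\zeta<1/2\}}\big).$$
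Integrating over $|\mu|$ completes the proof. ∎

### 5.4 Estimating Sample Variance

**Proposition 2.** We have $\mathbb E\|\bar\xi_t\|_\rho^2\lesssim\sigma^2(\mathcal N_\tau/N+\nu)$. Under Assumption 2, for $p\ge2$,
$$[\|\bar\xi_t\|_\rho]_p^2\lesssim\sigma^2\Lambda_p\Big(\frac{\mathcal N_\tau+p}N+\nu p\Big),\qquad \Lambda_p=1+\frac{p\tau}N+p^2\nu.$$

*Proof. Duality.* Fix a unit vector $v\in H$. Unrolling the recursion,
$$\xi_t=\frac\eta b\sum_{k<t}\sum_{j\in J_k}\varepsilon_j(I-\eta\hat T_{t-1})\cdots(I-\eta\hat T_{k+1})K_j.$$
Renumber the batches in reverse order, which preserves their law. Let $v_0=v$ and $v_{k+1}=(I-\eta\hat T_k)v_k$. With $\mathbf e_j$ the standard basis of $\mathbb R^n$, set
$$V_{k,j}=\frac\eta b\,v_k(x_j)\,\mathbf e_j,\qquad \alpha_k=\sum_{l<k}\sum_{j\in J_l}V_{l,j}.$$
Then $\langle v,\xi_t\rangle=\sum_i\alpha_{t,i}\varepsilon_i$, and $\alpha_t$ does not depend on the noise.

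Also $v_k=v-\sum_i\alpha_{k,i}K_i$. With $\mathbf v=(v(x_i))_i$, this gives $\mathbb E_k\alpha_{k+1}=(I-\eta\mathbf K)\alpha_k+\eta\mathbf v/n$. Hence
$$\alpha_t=\frac1nG(\mathbf K)\mathbf v+Z,\qquad Z=\sum_{k<t}\sum_{j\in J_k}(I-\eta\mathbf K)^{t-1-k}(V_{k,j}-\mathbb E_kV_{k,j}).$$
By (5), the first term has squared norm
$$\frac1n\|G(T_{\mathbf x})v\|_{\mathbf x}^2\lesssim\frac1n\langle v,(T_{\mathbf x}+1/\tau)^{-1}v\rangle.$$

*The martingale term.* By (4), $\|v_k\|\le1$ and $\sum_{k,j}|V_{k,j}|^2\le\eta/(c_0b)$ on every path. Moreover, for $\mathbf w\in\mathbb R^n$,
$$|V_{k,j}|\le\frac\eta b,\qquad |\mathbb E_kV_{k,j}|^2\le\frac{\eta^2}{b^2n},\qquad \mathbb E_k\langle\mathbf w,V_{k,j}\rangle^2\le\frac{\eta^2}{b^2n}|\mathbf w|^2.$$
Reveal the indices in $bt$ cycles, taking one index from each machine per cycle. The partial sums of $(Z_1,\dots,Z_m)$ form a martingale $W_l$ in $\mathbb R^N$. Let $W_*=\max_l|W_l|$, and expand
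$$|W_l|^2=\sum_{l'\le l}|W_{l'}-W_{l'-1}|^2+2\sum_{l'\le l}\langle W_{l'-1},W_{l'}-W_{l'-1}\rangle.$$
The first sum is $\lesssim m\eta/b$, because $\tau\le n$. The second is a martingale with increments at most $2(\eta/b)W_*$.

Each block of $W$ changes once per cycle. So one cycle adds at most $\eta^2W_*^2/(b^2n)$ to the conditional variance of the second sum. Lemma 1 gives
$$[W_*^2]_p\lesssim\frac{m\eta}b+\Big(\sqrt{\frac{p\eta\tau}{bn}}+\frac{p\eta}b\Big)[W_*^2]_p^{1/2},$$
and so $[W_*^2]_p\lesssim m^2\nu\Lambda_p$. By Lemma 3 and homogeneity, for every $v\in H$,
$$\Big[\frac1{m^2}\sum_s|\alpha_{s,t}|^2\Big]_p\lesssim\Lambda_p\langle v,\Sigma v\rangle,\qquad \Sigma=\frac1N(T+1/\tau)^{-1}+\nu I.\tag{9}$$

*From directions to the norm.* Since $\Lambda_2\lesssim1$, (9) gives $\mathbb E\langle v,\bar\xi_t\rangle^2\lesssim\sigma^2\langle v,\Sigma v\rangle$. Hence
$$\mathbb E\|\bar\xi_t\|_\rho^2\lesssim\sigma^2\operatorname{tr}(T\Sigma)\le\sigma^2(\mathcal N_\tau/N+\nu).$$
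Under Assumption 2, $\langle v,\bar\xi_t\rangle$ is sub-Gaussian given the inputs and indices. So (9) gives $[\langle v,\bar\xi_t\rangle]_p^2\lesssim p\sigma^2\Lambda_p\langle v,\Sigma v\rangle$.

Now take $v$ to be an independent centered Gaussian vector with covariance $T$. Given $\bar\xi_t$, the inner product is Gaussian with variance $\|\bar\xi_t\|_\rho^2$. By Fubini's theorem,
$$p\,[\|\bar\xi_t\|_\rho]_p^2\simeq[\langle v,\bar\xi_t\rangle]_p^2\lesssim p\sigma^2\Lambda_p[\langle v,\Sigma v\rangle]_{p/2}.$$
Gaussian concentration bounds the last factor by a multiple of $\operatorname{tr}(T\Sigma)+p\|T\Sigma\|$. Since $\|T\Sigma\|\le1/N+\nu$, the claim follows. ∎

### 5.5 Estimating Computational Variance

**Lemma 6.** Let $\phi_k(v)=\mathbb E_J\|(I-\eta\hat T_{k-1})\cdots(I-\eta\hat T_0)v\|_{\mathbf x}^2$. For $\|v\|\le1$,
$$\eta\sum_{k\ge0}\phi_k(v)\lesssim1,\qquad \phi_k(v)\lesssim\frac1{\eta(k+1)}.$$

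Let $\mathbf f=(f_\rho(x_i))_i$ and
$$D=\min_{v\in H}\big\{\|f_\rho-v\|_{\mathbf x}^2+\|v\|^2/\tau\big\}=\tfrac1n\langle\mathbf f,(I+\tau\mathbf K)^{-1}\mathbf f\rangle.$$
Testing with $v_*=(T+1/\tau)^{-1}S^*f_\rho$ gives
$$\mathbb ED\le\|f_\rho-v_*\|_\rho^2+\|v_*\|^2/\tau=\langle f_\rho,(I+\tau\mathcal L)^{-1}f_\rho\rangle_\rho\le R^2\tau^{-2\zeta_0}.\tag{10}$$
The residual $q_k=f_\rho-g_k$ has sample values $(I-\eta\mathbf K)^k\mathbf f$. By (4), (5) and spectral calculus,
$$\|q_k\|_{\mathbf x}^2\lesssim\frac{\tau D}{1+\eta k}\quad(k\le t),\qquad \eta\sum_{k<t}\|q_k\|_{\mathbf x}^2\lesssim\tau D.\tag{11}$$
In the same way, $\|q_{k+1}-q_k\|_{\mathbf x}\lesssim\sqrt D/t$ for $k\ge t/2$. Summing these increments bounds the pointwise maximum:
$$\Big\|\max_{t/2\le k\le t}|q_k|\Big\|_{\mathbf x}^2\lesssim D.\tag{12}$$

**Proposition 3.** Under Assumption 3, $\mathbb E\|d_t\|_\rho^2\lesssim R^2(\eta/b)\,\tau^{-2\zeta_0}$.

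*Proof. Empirical norm.* We have
$$d_{l+1}=(I-\eta\hat T_l)d_l+\eta\Big(\frac1b\sum_{j\in J_l}q_l(x_j)K_j-L_{\mathbf x}q_l\Big).$$
Unroll this recursion. The term created at step $l$ is centered given the later batches, and those batches determine all later terms. The terms are therefore orthogonal, and
$$\mathbb E_J\|d_k\|_{\mathbf x}^2\le\frac{\eta^2}{bn}\sum_{l<k}\sum_iq_l(x_i)^2\phi_{k-1-l}(K_i).$$
Take $k=t$. For $l<t/2$, use the second bound of Lemma 6 and (11). For $l\ge t/2$, use its first bound and (12). Separately, sum the display over $k<t$ and use the first bound and (11). We obtain
$$\mathbb E_J\|d_t\|_{\mathbf x}^2\lesssim\frac\eta bD,\qquad \eta\sum_{k<t}\mathbb E_J\|d_k\|_{\mathbf x}^2\lesssim\frac\eta b\tau D.\tag{13}$$

*Deleting one input.* Fix $i$. Let $w_k=h_k-h_k^i$ and $\varrho_k=(f_\rho-h_k)(x_i)$, and let $n_k$ count the occurrences of $i$ in $J_k$. Then
$$w_{k+1}=(I-\eta\hat T_k^i)w_k+\frac\eta bn_k\varrho_kK_i.$$
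Put $E_i=\eta\sum_{k<t}\mathbb E_J\varrho_k^2$. By (11) and (13), $\frac1n\sum_iE_i\lesssim\tau D$.

Let $a_k=\frac\eta bn_k|\varrho_k|$, so that $\|w_k\|\le\sum_{l<k}a_l$. Expanding $\|w_{k+1}\|^2$ with (4) and summing gives
$$c_0\eta\sum_{k<t}\langle w_k,\hat T_k^iw_k\rangle\le\Big(\sum_{k<t}a_k\Big)^2.$$
Given the past, $n_k/b$ has mean $1/n$ and variance at most $1/(bn)$. Splitting $\sum a_k$ into its predictable and martingale parts gives
$$\eta\sum_{k<t}\mathbb E_J\langle w_k,T_{\mathbf x}^iw_k\rangle\lesssim\Big(\frac\tau{n^2}+\frac\eta{bn}\Big)E_i\lesssim\frac{E_i}n.$$
The centered sequence $\tilde w_k=w_k-\mathbb E_Jw_k=d_k-d_k^i$ satisfies
$$\tilde w_{k+1}=(I-\eta T_{\mathbf x}^i)\tilde w_k-\frac\eta nd_k(x_i)K_i+\Theta_k,\qquad \Theta_k=w_{k+1}-\mathbb E_kw_{k+1}.$$
The $\Theta_k$ are martingale differences with $\mathbb E_k\|\Theta_k\|^2\le\frac{\eta^2}b(\langle w_k,T_{\mathbf x}^iw_k\rangle+\varrho_k^2/n)$. Consequently,
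$$\mathbb E_J\|d_t-d_t^i\|^2\lesssim\frac{\tau\eta}{n^2}\sum_{k<t}\mathbb E_Jd_k(x_i)^2+\frac{\eta E_i}{bn}.$$
By (13) and $\tau\le n$, the average over $i$ is $\lesssim(\eta/b)D$. Lemma 4, (13) and (10) finish the proof. ∎

**Proposition 4.** Under Assumptions 2 and 3, for $p\ge2\vee\log N$,
$$[\|d_t\|_\rho]_p^2\lesssim p^6\tilde R^2\tau^{-2\zeta_0}\Big(\frac\eta b+\frac{\eta^2\tau}{b^2}\Big).$$

*Proof.* We condition on the inputs until the last step. Put $B^2=M^2+\tau D$ and $\epsilon=p\eta/b$. Let $v$ attain $D$, and let $\psi=f_\rho-v$. Then $\|v\|\le B$, $|\psi(x_i)|\le2B$ and $\tau\|\psi\|_{\mathbf x}^2\le B^2$.

With $r_j=(f_\rho-h_k)(x_j)$,
$$\|h_{k+1}-v\|^2-\|h_k-v\|^2\le\frac\eta b\sum_{j\in J_k}\big(2r_j\psi(x_j)-c_0r_j^2\big)\le\frac\eta{c_0b}\sum_{j\in J_k}\psi(x_j)^2.$$
By (6), $[\max_{k\le t}\|h_k\|]_p^2\lesssim B^2(1+\epsilon)$.

Let $c_1\le 1$ be a small constant. If $p\epsilon\ge c_1$, the last bound already gives $[\|d_t\|_\rho]_p^2\lesssim B^2p^2\epsilon^2$.

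Suppose $p\epsilon<c_1$. We have
$$d_k=\sum_{l<k}(I-\eta T_{\mathbf x})^{k-1-l}(h_{l+1}-\mathbb E_lh_{l+1}).$$
Apply Lemma 1 in the norm $\|\cdot\|_{\mathbf x,\tau}$, one index at a time. The increments are $\lesssim(\eta/b)(M+\max_l\|h_l\|)$. With $\Psi_k=[\|d_k\|_{\mathbf x,\tau}]_p^2$, (5) and (11) give
$$\Psi_k\lesssim\epsilon\sum_{l<k}\frac\eta{1+\eta(k-1-l)}\Big(\frac{B^2}{1+\eta l}+\Psi_l\Big)+\epsilon^2B^2.$$
Since $1+\log\tau\lesssim p$, for $k\le t$ we have
$$\sum_{l<k}\frac\eta{1+\eta l}\lesssim p,\qquad \sum_{l<k}\frac\eta{(1+\eta l)(1+\eta(k-1-l))}\lesssim\frac p{1+\eta k}.$$
Suppose $\Psi_l\le C'B^2(\frac{p\epsilon}{1+\eta l}+\epsilon^2)$ for all $l<k$. Then the same bound holds at $k$ with $C'$ replaced by $C(1+C'p\epsilon)$, where $C\ge1$ does not depend on $C'$ or $c_1$. Choosing $C'=2C$ and $c_1=1/C'$ closes the induction.

In both cases, given the inputs,
$$[\|d_t\|_\rho]_p^2\lesssim p^4(1+\Delta)B^2\Big(\frac\eta{b\tau}+\frac{\eta^2}{b^2}\Big).$$
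By (10), $\|f_\rho-v_*\|_\infty^2\lesssim\tilde R^2\tau^{1-2\zeta_0}$. Testing $D$ with $v_*$ and using (6) gives $[B^2]_p\lesssim p\tilde R^2\tau^{1-2\zeta_0}$. Lemma 2 and the Cauchy–Schwarz inequality complete the proof. ∎

### 5.6 Deriving Total Errors

**Proof of Theorem 1.** Both $\bar g_t-\mathbb Eg_t$ and $\bar d_t$ are averages of $m$ independent centered variables, so averaging divides their second moments by $m$. Part 1) now follows from (7) and Propositions 1–3.

For part 2), let $F_s$ be i.i.d. and centered. Since $m^{1/\ell}\le\mathrm e$, Lemma 1 gives
$$[\|\bar F\|_\rho]_\ell^2\lesssim\frac\ell m\mathbb E\|F_1\|_\rho^2+\frac{\ell^2}{m^2}[\|F_1\|_\rho]_\ell^2.$$
Propositions 1, 3 and 4 then yield
$$[\|\bar g_t-\mathbb Eg_t\|_\rho]_\ell^2\lesssim\ell^5\tilde R^2\frac{\tau^{1-2\zeta_1}}N,\qquad [\|\bar d_t\|_\rho]_\ell^2\lesssim\ell^8\tilde R^2\frac{\nu+\nu^2\tau}{\tau^{2\zeta_0}},\qquad \mathbb E\|\bar d_t\|_\rho^2\lesssim\frac{R^2\nu}{\tau^{2\zeta_0}}.$$
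Apply Markov's inequality to these three bounds and to Proposition 2 with $p=u$, each with failure probability $\delta/8$. Insert the results in (7), using the smaller of the two bounds for $\bar d_t$. ∎

**Proof of Corollaries 1, 2 and 4.** We have $\chi=(\zeta\vee1)-(1-\gamma)\vartheta/2\ge1$. So $n\ge\tau^\chi$ implies $\mathsf B\lesssim\tau^{-2\zeta}$. Also $\Gamma\le\tau^{-2\zeta}+1/N+\nu$ and $\tau_*^\gamma/N\le\tau_*^{-2\zeta}$. This proves part 1) of Corollary 2, and Corollary 4.

In part 2), $u$ and $\ell$ are $O(\log N)$, while $\tau^\gamma$, $\tau^{2\zeta_0}$ and $N/\tau$ grow polynomially. Hence $\Lambda_u\lesssim1$ and $u/N+\nu u+\ell^8\Gamma\lesssim\tau_*^{-2\zeta}$. The remaining term is at most $\ell^8\nu^2\tau^{1-2\zeta_0}$. By (2), it is $\lesssim\tau_*^{-2\zeta}$ if $\zeta\le\frac12$, and $\lesssim\nu$ otherwise.

Corollary 1 is Theorem 1 with $\zeta=\frac12$, $R=\|f_\rho\|$, $\mathcal N_\tau\le\tau$ and $\tau=1/\nu=\sqrt N$. ∎

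**Proof of Theorem 2 and Corollary 3.** Inequality (3) is proved in Appendix B. In the range stated for the reverse inequality,
$$\Lambda_u\le3,\qquad \mathsf B\lesssim\tau^{-2\zeta},\qquad \ell^8\Gamma\lesssim\tau^{-2\zeta}+1/N+\nu.$$
For $\zeta>\frac12$, the last term in Theorem 1 is at most $\ell^8\nu^2\le\nu$. So Theorem 1 gives the reverse inequality.

For Corollary 3, take $\delta=1/N$ in (3). The first two terms force $\tau\simeq\tau_*$. The third forces $\nu\log N\lesssim\tau_*^{-2\zeta}$. Since $\nu^2\tau\le2\nu N$, the fourth forces $\nu^2\tau\lesssim1$. ∎

## Appendix A. Proofs for Section 5

### A.1 Proof of Lemma 2

If $\|T\|\le1/\tau$, then $\Delta\le1$. Otherwise we use the operator Bernstein inequality in Lin and Cevher (2020, Section 6.3 of the arXiv version). It states that, with probability at least $1-\delta$,
$$\|(T+\lambda)^{-1/2}(T-T_{\mathbf x})(T+\lambda)^{-1/2}\|\le\frac{4\beta}{3n\lambda}+\sqrt{\frac{2\beta}{n\lambda}},\qquad \beta=\log\frac{4(\mathcal N(\lambda)+1)}{\delta\|T\|}.$$
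Take $\lambda=32\log(8N^2/\delta)/n$. Then $\beta\le\log(8N^2/\delta)$ and the right side is below $\frac12$. So $T\preceq2T_{\mathbf x}+\lambda$, which gives $\Delta\le32\log(8N^2/\delta)$. Integrating this tail bound proves the lemma. ∎

### A.2 Proof of Lemma 3

Let $w=(T_{\mathbf x}+\lambda)^{-1}v$, $Y=\langle v,w\rangle$ and $Y_0=\langle v,(T+\lambda)^{-1}v\rangle$. Suppose first that $\epsilon:=1/(n\lambda)\le1/p$.

Draw a fresh input $x_0$, and define $w_+,Y_+$ in the same way from $T_{\mathbf x}+\frac1nK_{x_0}\otimes K_{x_0}$. The rank-one update formula gives
$$|w(x_0)|\le(1+\epsilon)|w_+(x_0)|,\qquad Y_+\le Y\le(1+\epsilon)Y_+.$$
Also $\frac1n\sum_{i=0}^nw_+(x_i)^2\le Y_+$. Since $x_0,\dots,x_n$ are exchangeable,
$$\mathbb E[Y^{p-2}\|w\|_\rho^2]\le(1+\epsilon)^p\,\mathbb E[Y_+^{p-2}w_+(x_0)^2]\le\mathrm e\,\mathbb EY^{p-1}.$$
By Cauchy–Schwarz, $Y^2\le Y_0(\|w\|_\rho^2+\lambda\|w\|^2)\le Y_0(\|w\|_\rho^2+Y)$. So $\mathbb EY^p\le4Y_0\,\mathbb EY^{p-1}$, and $[Y]_p\le4Y_0$.

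For $\lambda<\lambda'=p/n$, use $(T_{\mathbf x}+\lambda)^{-1}\preceq(\lambda'/\lambda)(T_{\mathbf x}+\lambda')^{-1}$. This proves the first claim.

Now let $\lambda=1/\tau$ and $p_0=n/\tau\ge1$. We have $[Y]_k\le8Y_0(1\vee k/p_0)$ for all integers $k\ge1$. With $\theta=p_0/(16\mathrm eY_0)$, the exponential series gives
$$\mathbb E\,\mathrm e^{\theta Y}\le\mathrm e^{p_0}+2\le\mathrm e^{2p_0}.$$
By independence, $\mathbb E\exp(\theta\sum_sY_s)\le\mathrm e^{2mp_0}$. Hence $[\sum_sY_s]_p\lesssim(mp_0+p)/\theta$, which is the second claim. ∎

### A.3 Proof of Lemma 4

Independence gives $[\|F^i\|_\rho]_2=[F^i(x_i)]_2$. The norm of $H$ dominates the supremum norm, so
$$[\|F\|_\rho]_2\le[F(x_i)]_2+2[\|F-F^i\|]_2.$$
Square this and average over $i$. ∎

### A.4 Proof of Lemma 5

Let $v$ run counterclockwise around the quadrilateral with vertices $1+1/t$, $\mathrm i/2$, $-\bar\eta/2$, $-\mathrm i/2$. It encloses $[1-\bar\eta,1]$. Put $z=(v-1)/\eta$ and $d\mu=v^t\,dz/(2\pi\mathrm iz)$. The residue theorem gives
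$$\int(a+z)^{-1}d\mu=\frac{1-(1-\eta a)^t}{a}=G(a).$$
On the two right edges, $v=(1-s)(1+1/t)\pm\mathrm is/2$ with $s\in[0,1]$. There $|v|^t\le\mathrm e^{1-ts/2}$, $\eta|z|\le1/t+3s$, and
$$\eta|a+z|\ge\max\{s/2,\ \eta a+1/t-2s\}\ge(\eta a+1/t+s)/7.$$
On the two left edges, $|v|\le\bar\eta/2<1$, and $v$ stays at a fixed positive distance from $[1-\bar\eta,1]$. Both pointwise claims follow.

For $|\theta|\le1$, we then have
$$\int(\tau|z|)^\theta d|\mu|\lesssim\int\tau|z|\,d|\mu|\lesssim t\oint|v|^t|dv|\lesssim1.\qquad∎$$

### A.5 Proof of Lemma 6

On trace-class operators on the complexified $H$, define $\mathcal AZ=\mathbb E_J[(I-\eta\hat T_0)Z(I-\eta\hat T_0)]$. By (4),
$$c_0\eta\,\phi_k(v)\le\operatorname{tr}\big((\mathcal A^k-\mathcal A^{k+1})(v\otimes v)\big).$$
Summing gives the first claim. For the second, it suffices to show $\|\mathcal A^k-\mathcal A^{k+1}\|\lesssim1/(k+1)$.

We use the theorem of Nagy and Zemánek (1999) and Lyubich (1999). For a bounded operator $\mathcal A$ on a complex Banach space, the following are equivalent:

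- (a) $\sup_k\big(\|\mathcal A^k\|+(k+1)\|\mathcal A^k-\mathcal A^{k+1}\|\big)<\infty$.
- (b) The resolvent exists for $|z|>1$, and $\sup_{|z|>1}|z-1|\,\|(z-\mathcal A)^{-1}\|<\infty$.

Each supremum is bounded in terms of the other alone, as one sees by applying the theorem to $\ell^\infty$ direct sums.

Let $U=I-\eta T_{\mathbf x}$ and $W=\hat T_0-T_{\mathbf x}$. Then $\mathcal A=\mathcal A_0+\mathcal B$, where $\mathcal A_0Z=UZU$ and $\mathcal BZ=\eta^2\mathbb E_J[WZW]$. By (4), $\mathcal A_0$ satisfies (a), and hence (b). Since $\mathbb E_JW^2\preceq T_{\mathbf x}-T_{\mathbf x}^2$,
$$\eta^2\sum_{k\ge0}\mathbb E_J\|WU^kv\|^2\le\sup_{a\in[0,1]}\frac{\eta(1-a)}{2-\eta a}\|v\|^2\le\frac\eta2\|v\|^2.$$
By Cauchy–Schwarz, $\sum_k\|\mathcal B\mathcal A_0^kZ\|_1\le\frac\eta2\|Z\|_1$ for $Z$ of rank one, where $\|\cdot\|_1$ is the trace norm. The singular value decomposition extends this to all $Z$.

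Hence $\|\mathcal B(z-\mathcal A_0)^{-1}\|\le\bar\eta/2<1$ for $|z|>1$. The identity
$$z-\mathcal A=\big(I-\mathcal B(z-\mathcal A_0)^{-1}\big)(z-\mathcal A_0)$$
shows that $\mathcal A$ satisfies (b). It therefore satisfies (a), with a constant depending only on $\bar\eta$. ∎

## Appendix B. Proof of the Lower Bound

It suffices to give a separate example for each term of (3). Since $a/(a+\lambda)\le(a/\lambda)^\gamma$, every example with at most three inputs satisfies Assumption 4.

### B.1 The Term $\tau^{-2\zeta}$

Take one input, $K\equiv1/(4\tau)$ and $y\equiv(4\tau)^{-\zeta}$. Then
$$\|\bar f_t-f_\rho\|_\rho=\Big(1-\frac1{4t}\Big)^t(4\tau)^{-\zeta}\ge\tfrac34(4\tau)^{-\zeta}.$$

### B.2 The Terms $u/N$ and $\nu u$

Take one input, $K\equiv\frac12$ and standard Gaussian $y$. Each draw at step $k$ enters $\bar f_t$ with the positive weight $\frac\nu2(1-\frac\eta2)^{t-1-k}$. As $\tau\ge1$, these weights have sum $\gtrsim1$ and sum of squares $\gtrsim\nu$.

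Merge the weights that belong to the same example. This cannot decrease the sum of squares, and it leaves at most $N$ weights. Given the indices, $\bar f_t$ is thus a centered Gaussian variable with variance $\gtrsim\nu+1/N$. Its quantiles give $Q(\delta)\gtrsim u(\nu+1/N)$.

### B.3 The Term $\tau^\gamma/N$

Take $L=\lceil\tau^\gamma\rceil\le n$ equally likely inputs, $K(x,x')=\frac L{4\tau}\mathbf 1_{\{x=x'\}}$, and independent standard Gaussian outputs. Then $K\le\frac12$ and $\mathcal N(\lambda)\le2\lambda^{-\gamma}$.

Given the inputs and indices, $\bar f_t(x)$ is a nonnegative combination of the $N_x$ outputs observed at $x$. Let $a_x\in[0,1]$ be its total weight, and let $\bar a=\frac1L\sum_xa_x$.

Let $V$ be $L$ times the frequency of $x$ on one machine. Then $\mathbb EV=1$ and $\mathbb EV^2\le2$, so
$$\mathbb Ea_x=1-\mathbb E\Big(1-\frac V{4t}\Big)^t\ge\mathbb E\Big(\frac V4-\frac{V^2}{32}\Big)\ge\frac3{16}.$$
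Hence $\bar a\ge\frac18$ with probability at least $\frac1{16}$.

By Cauchy–Schwarz, the conditional mean of $\|\bar f_t\|_\rho^2$ is at least
$$\frac1L\sum_{x:N_x>0}\frac{a_x^2}{N_x}\ge \frac{L\bar a^2}N.$$
By the Paley–Zygmund inequality, a nonnegative Gaussian quadratic form is at least half its mean with probability at least $\frac1{12}$. So the error is $\gtrsim\tau^\gamma/N$ with probability at least $\frac1{192}$.

### B.4 The Last Term

We may assume $\zeta\le\frac12$ and $\nu^2\tau\ge400$, since otherwise this term is dominated by the previous ones. Then $n\ge\tau\ge100$.

In the example, fitting a common input creates a large residual at a rare input. A late draw of the rare input then passes this error to a second common input.

*Construction.* Put $\lambda=1/\tau$. Fix $\omega$ with $\lambda\le\omega\le\nu\wedge\frac14$, and let $\theta=\sqrt{\lambda/\omega}\le1$. Give the inputs $1,2,3$ the masses $\frac12,\omega,\frac12-\omega$ and the feature vectors
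$$K_1=(\sqrt\lambda,0,0),\qquad K_2=\tfrac14(\theta,\theta,-1),\qquad K_3=\tfrac14(0,0,1)$$
in $H=\mathbb R^3$. Let $y=f_\rho(x)$, where $f_\rho=(A,-A,0)$ and $A=\frac12\lambda^{\zeta-1/2}$.

The three output values are $\frac12\lambda^\zeta,0,0$. By Hölder's inequality,
$$\|\mathcal L^{-\zeta}f_\rho\|_\rho\le\|f_\rho\|_\rho^{1-2\zeta}\|f_\rho\|^{2\zeta}\le1.$$
So the example lies in $\mathcal P$.

*Signs.* Write a local iterate as $(a_1,a_2,a_3)$, and put $w=a_1+a_2$ and $v=\theta w-a_3$. A batch with input frequencies $\hat p_1,\hat p_2,\hat p_3$ produces
$$\begin{aligned}a_1^+&=a_1+\hat p_1(A-a_1)/t-\eta\hat p_2\theta v/16,\\ a_2^+&=a_2-\eta\hat p_2\theta v/16,\\ a_3^+&=a_3+\eta\hat p_2v/16-\eta\hat p_3a_3/16.\end{aligned}$$
In the variables $(A-a_1,v,a_3)$ this map is linear with nonnegative coefficients. So all three stay nonnegative, $0\le v\le\theta w$, and $A-a_1\ge(1-1/t)^tA\ge A/4$. It follows that
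$$w^+\ge\Big(1-\frac{\eta\hat p_2\theta^2}8\Big)w+\frac{\hat p_1A}{4t},\qquad a_3^+\ge\Big(1-\frac\eta{16}\Big)a_3+\frac{\eta\hat p_2\theta}{16}w.\tag{14}$$
By (4), the distance to $f_\rho$ in $H$ never increases. Hence $0\le w\le2A$.

*Growth of $w$.* Let $p_1,p_2$ be the frequencies of the inputs $1,2$ in the local sample. As $n\omega\ge1$, we have $\mathbb Ep_2^2\le2\omega^2$. By the Paley–Zygmund, Markov and Hoeffding inequalities, the event
$$\{\omega/2\le p_2\le16\omega,\ \ p_1\ge\tfrac14\}$$
has probability at least $\frac18-\frac1{16}-\mathrm e^{-n/8}\ge\frac1{32}$.

On this event, (14) gives
$$\mathbb E_Jw_{k+1}\ge(1-2/t)\,\mathbb E_Jw_k+A/(16t).$$
So $\mathbb E_Jw_k\ge A/64$ for $t/2\le k\le t$. Since $w_k\le2A$, we have $w_k\ge A/128$ with conditional probability at least $\frac1{256}$.

*A late draw.* Let $k_0=\lceil1/\eta\rceil\le t/2$. In the last $k_0$ steps, the machines make $mbk_0\in[1/\nu,3/\nu]$ draws in total. Let $Z$ count those that select input $2$ while the local iterate has $w\ge A/128$.

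The preceding estimates give $\mathbb EZ\gtrsim\omega/\nu$. Two distinct draws both select input $2$ with probability at most $2\omega^2$. Since $\omega\le\nu$, this gives $\mathbb EZ^2\lesssim\omega/\nu$. Hence
$$\Pr(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge c_2\frac\omega\nu$$
for an absolute constant $c_2>0$.

If $Z>0$, then (14) and $(1-\eta/16)^{k_0-1}\ge\frac{15}{16}$ show that some machine ends with $a_3\gtrsim\eta\theta A/b$. Every other machine has $a_3\ge0$, so averaging cannot cancel this. Input $3$ has mass at least $\frac14$, and therefore
$$\|\bar f_t-f_\rho\|_\rho^2\gtrsim(\nu\theta A)^2=\frac{\nu^2\tau^{-2\zeta}}{4\omega}.$$

Finally, choose $\omega=\lambda\vee(2\nu\delta/c_2)$, which is admissible for $\delta\le c_2/16$. With probability at least $2\delta$, the error is then $\gtrsim\tau^{-2\zeta}\min\{\nu/\delta,\nu^2\tau\}$. This proves (3) with $\delta_0=\min\{1/200,\ c_2/16\}$. ∎
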